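# Limits of the trust-region radius for Gauss–Newton steps at isolated singular zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how fast a Gauss–Newton trust-region method can converge to an isolated zero of a real-analytic system when the radius is chosen freely. For every integer $b\ge1$ we construct a polynomial system in three unknowns and an open set of starting points accumulating at its zero. From these points, every sequence of exact, dogleg or Steihaug–Toint steps that stays in a fixed ball about the zero has error at least a constant times $k^{-1/b}$. The radii may be chosen with full knowledge of the system, and no descent is required. In terms of the order of the error bound, this exponent is optimal up to an absolute factor. In two unknowns, by contrast, one radius rule for dogleg steps, which uses an exact one-dimensional search, converges locally at every isolated zero with error $\exp(-\Omega(\sqrt k))$. A polynomial example shows that this order is optimal in the same class of sequences.

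**Keywords:** Nonlinear equations; Trust-region framework; Adaptive radius; Nonmonotone technique; Singular zero; Lower bound.

## 1 Introduction

Consider the nonlinear system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J$. Put $f:=\frac12\|F\|^2$ and $g:=J^TF$, with $\|\cdot\|$ the Euclidean norm. At an iterate $x_k$, a Gauss–Newton trust-region method computes a step $d_k$ from the subproblem

$$\min\ m_k(d):=\tfrac12\|F_k+J_kd\|^2\qquad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

Many rules for $\Delta_k$ have been proposed. Zhang and Wang [17] and Fan and Pan [8] tie it to $\|F_k\|$. The algorithm NATR of Amini, Esmaeili and Kimiaei [2] combines this idea with the nonmonotone technique of [11]. It takes

$$\Delta_k=c^{p_k}\max_{0\le j\le\min\{k,N\}}\|F_{k-j}\|,$$

where $p_k$ is the least nonnegative integer for which

$$f(x_k+d_k)\le f_{l(k)}-\mu\,[m_k(0)-m_k(d_k)],\qquad f_{l(k)}:=\max_{0\le j\le\min\{k,N\}}f_{k-j}. \tag{3}$$

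Here $c,\mu\in(0,1)$. The authors of [2] motivate their rule by the lack of a general rule for the radius. At a nonsingular zero the choice matters little for the local rate, since Newton steps converge quadratically. At a singular zero it is decisive, because the solution may lie at the end of a curved valley that narrows without limit.

Fast convergence of Newton-type steps at singular zeros is known under a Lipschitz error bound [8, 15] or a second-order regularity condition [9]. Without regularity, Newton's method may fail [10]. Under general Hölder and Łojasiewicz inequalities, the rates known for Levenberg–Marquardt methods are sublinear [1]. Deflation [14] and endgames [12] restore fast convergence by leaving the framework (2).

There is reason to hope that a better radius would be enough. Davis, Drusvyatskiy and Jiang [6] showed that, under fourth-order growth, mixing short and long steps turns the sublinear rate of gradient descent into a nearly linear one. The lower bounds in [4, 16] do not exclude a similar result for (2). They are worst-case complexity bounds over classes of smooth problems, and do not concern the local rate on a fixed analytic system.

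**Contribution.** We determine the best local order that the choice of radius can guarantee at isolated zeros of analytic systems. Place the zero at the origin and let $K$ be such that $\|F(x)\|\ge c_0\|x\|^K$ near it.

| Unknowns | Best guaranteed error | Attained by | Lower bound |
|---|---|---|---|
| $n=1$ | $\exp(-\Theta(k))$ | Newton steps (classical) | $F(x)=x^2$ |
| $n=2$ | $\exp(-\Theta(\sqrt k))$ | Algorithm 1 (Theorem 3) | Theorem 9 |
| $n\ge3$, $K$ large | $k^{-\Theta(1/K)}$ | best iterate of NATR (Theorem 4) | Theorem 8, Remark 2 |

The main result is Theorem 8. On one fixed polynomial system, no radius rule, Levenberg–Marquardt parameter or nonmonotone memory improves on a power law, and the power can be made as small as desired by the choice of system. The lower bounds apply to the steps defined in Section 2, to suitable starting points arbitrarily close to the zero, and to sequences that stay in a fixed ball about it. To our knowledge, Theorems 3, 8 and 9 are new. Theorem 4 follows from a standard argument and is included for comparison.

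**Organization.** Section 2 describes the class of steps and the planar radius rule. Section 3 proves the upper bounds. Section 4 constructs the hard systems and proves the lower bounds. Section 5 concludes.

## 2 Motivation and algorithmic structure

We use the following assumptions.

**(H1)** $F$ is real-analytic near $0$, and $F(0)=0$.

**(H2)** There are $c_0>0$ and an integer $K\ge1$ such that $\|F(x)\|\ge c_0\|x\|^K$ near $0$.

By the Łojasiewicz inequality, (H2) holds at every isolated zero of an analytic map.

Fix $x$ and put $A:=J^TJ$. The Levenberg–Marquardt steps are $d(\lambda):=-(A+\lambda I)^{-1}g$ for $\lambda>0$. The $j$-th conjugate gradient iterate minimizes $\|F+Jd\|$ over $\operatorname{span}\{g,\dots,A^{j-1}g\}$. The first of these is the Cauchy step $d^C:=-(\|g\|^2/\|Jg\|^2)g$. If $J$ is nonsingular, the last is the Newton step $d^N:=-J^{-1}F$.

We call $d$ *admissible* at $x$ if it lies in the convex hull of $0$, the steps $d(\lambda)$ and the conjugate gradient iterates. A sequence is admissible if $x_{k+1}-x_k$ is admissible at $x_k$ for every $k$.

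**Remark 1.** For every radius, the exact solution of (2) (of least norm, if not unique), the dogleg step and the Steihaug–Toint step with any stopping rule are admissible; see [5]. So are rejected steps, damped Newton steps, and steps obtained by backtracking along any of these. A lower bound for admissible sequences therefore covers all radius rules and all acceptance tests.

Our planar rule alternates between descending into a valley and taking a long step along it, an idea also used in [6]. Put $L(x):=\|F(x)\|^2/\|g(x)\|$, the length of the Polyak step for $\|F\|$. Call $x$ a *Newton point* if $\|F+Jd^C\|>\frac12\|F\|$. The *long step* at $x$ is $d^N$ if $x$ is a Newton point, and $d^C$ otherwise.

**Algorithm 1** (one cycle of the planar radius rule)

**Input:** a point $x\in\mathbb R^2$ with $F(x)\neq0$.

1. If $x$ is a Newton point, take the long step and end the cycle.
2. If the restriction of $f$ to the open segment $(x,x+d^C)$ has no stationary point, take the long step and end the cycle.
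3. Otherwise let $y$ be such a stationary point. If $F(y)=0$, move to $y$ and stop.
4. If $L(x)\ge L(y)$, take the long step at $x$. Otherwise move to $y$ and then take the long step at $y$.

Cycles are repeated as long as $F\ne0$. Each move is a dogleg step with radius $\|d^N\|$, $\|d^C\|$ or $\|y-x\|$. The rule needs no constants of the problem, and it may increase $f$.

The first lemma reduces all admissible steps to at most four vectors. Let $n\in\{2,3\}$ and let $J$ be nonsingular, with singular values $\sigma_1\ge\dots\ge\sigma_n$ and right singular vectors $w_1,\dots,w_n$. Write

$$d=d^{(1)}+d^{(2)}+d^{(3)},\qquad d^{(1)}:=w_1w_1^Td,\qquad d^{(3)}:=w_nw_n^Td,$$

so that $d^{(2)}=0$ when $n=2$. Let $e_i:=(d^N)^{(i)}$.

**Lemma 1.** *Let $n\in\{2,3\}$, let $J$ be nonsingular and let $F\neq0$. There are at most four vectors, called vertices, such that every admissible step is a convex combination of $0$ and the vertices. Each vertex $d$ satisfies*

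$$\|F+Jd\|\le\min\{\|F\|,\ \|Je_2\|+\sigma_n\|d^N\|\}, \tag{4}$$

$$d^{(3)}=\theta_3e_3,\qquad\|d^{(2)}-\theta_2e_2\|\le\frac{\sigma_n}{\sigma_{n-1}}\|d^N\|, \tag{5}$$

*with $\theta_3\in[0,2]$ and $\theta_2\in[0,1]$. Moreover, $\theta_2=1$ unless $d=d^C$.*

*Proof.* Let $E_j$ be the elementary symmetric functions of the numbers $\lambda_i:=\sigma_i^2$. For $n=2$,

$$d(\lambda)=\frac{\lambda E_1(-g/E_1)+E_2d^N}{\lambda^2+\lambda E_1+E_2}.$$

For $n=3$, with $d^S:=-(E_1I-A)g/E_2$,

$$d(\lambda)=\frac{\lambda^2E_1(-g/E_1)+\lambda E_2d^S+E_3d^N}{\lambda^3+\lambda^2E_1+\lambda E_2+E_3}.$$

We have $d^C=-hg$ with $1/\lambda_1\le h\le1/\lambda_n$, so $-g/E_1$ lies between $0$ and $d^C$. As vertices we may thus take $d^C$ and $d^N$, together with $d^S$ and the second conjugate gradient iterate when $n=3$. We use $F+Jd=J(d-d^N)$ and $\sigma_n\|d^N\|\le\|F\|$. The claims for $d^N$ are immediate.

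The components of $d^S$ are $(1-\pi_i)e_i$, where $\pi_i=\lambda_i^{-1}/\sum_j\lambda_j^{-1}\le\sigma_3/\sigma_i$. Hence $\|F+Jd^S\|\le\sigma_3\|d^N\|$, which gives (4) and (5).

For the second conjugate gradient iterate, comparison with the residual polynomial $(1-\lambda/\lambda_1)(1-\lambda/\lambda_2)$ gives $\|F+Jd\|\le\sigma_3\|e_3\|$. In particular $\|d^{(3)}-e_3\|\le\|e_3\|$, and (4) and (5) follow.

For $d^C$, comparison with the steps $0$ and $-g/\lambda_1$ gives (4), and $\theta_3=h\lambda_n\in[0,1]$. Let $n=3$ and $g_i:=w_i^Tg$. The component $d^{(2)}$ is a nonnegative multiple of $e_2$. If $g_2\ne0$, its norm is

$$h|g_2|\le\frac{|g_2|}{\lambda_2}+\frac{|g_2|\,g_3^2}{\lambda_2g_2^2+\lambda_3g_3^2}\le\|e_2\|+\frac{|g_3|}{2\sigma_2\sigma_3}=\|e_2\|+\frac{\sigma_3\|e_3\|}{2\sigma_2}.$$

This proves (5). □

The next lemma is an approximate Euler identity. It is a vector version of the curve selection arguments behind the Bochnak–Łojasiewicz inequality and the characteristic exponents of [13].

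**Lemma 2.** *Suppose that (H1) and (H2) hold. There is $\gamma>0$ such that, whenever $\rho:=\|x\|>0$ is small, there are $\xi\in\mathbb R^n$ and $\vartheta\in[1,K]$ with*

$$\|\xi-x\|\le\rho^{1+\gamma},\qquad\|J\xi-\vartheta F\|\le\rho^\gamma\|F\|. \tag{6}$$

*Consequently $g\ne0$ and, with $\hat g:=g/\|g\|$,*

$$L(x)\le2\rho,\qquad\hat g^Tx=\vartheta L(x)+O(\rho^{1+\gamma}). \tag{7}$$

*Proof.* Let $\mathcal E(x)$ be the infimum of $\|\xi-x\|/\|x\|+\|J\xi-\vartheta F\|/\|F\|$ over $\xi\in\mathbb R^n$ and $\vartheta\in[1,K]$. This is a bounded, globally subanalytic function on a small punctured ball. We use two standard facts [7]. A point in the closure of a subanalytic set is the initial point of an analytic arc that otherwise lies in the set. A globally subanalytic function of $\rho$ that tends to zero as $\rho\downarrow0$ is eventually smaller than a positive power of $\rho$.

Let $x(s)$ be a nonconstant analytic arc with $x(0)=0$. Let $i$ and $j$ be the orders of vanishing of $x(s)$ and $F(x(s))$. By (H1) and (H2), $i\le j\le Ki$. The choice $\xi=sx'(s)/i$, $\vartheta=j/i$ gives $\mathcal E(x(s))=O(s)$. By the first fact, $\mathcal E(x)\to0$ as $x\to0$. The second fact, applied to $\sup_{\|x\|=\rho}\mathcal E(x)$, gives (6).

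Taking the inner product with $F$ gives $g^T\xi=(\vartheta+O(\rho^\gamma))\|F\|^2$, and (7) follows. □

## 3 Convergence theory

**Theorem 3.** *Suppose that $n=2$ and that (H1) and (H2) hold. If $x_0$ is close enough to $0$, then Algorithm 1 is well defined and its iterates satisfy $\|x_k\|\le2\|x_0\|$. It either reaches $0$ in finitely many steps or satisfies*

$$\|x_k\|\le C\exp(-c_1\sqrt k)$$

*for some $C,c_1>0$ and all $k$.*

*Proof.* Consider a cycle starting at $x$, with $\rho:=\|x\|$ small.

*Newton points.* Let $\hat u$ be a left singular vector of $J$ for $\sigma_2$. Comparison with the step $-g/\sigma_1^2$ gives $\|F+Jd^C\|\le|\hat u^TF|$. At a Newton point we therefore have $|\hat u^TF|>\frac12\|F\|$. By (6),

$$\sigma_2\|\xi\|\ge|\hat u^TJ\xi|\ge\|F\|/3.$$

Thus $J$ is nonsingular and $\|J^{-1}\|\,\|F\|=O(\rho)$. Now (6) yields

$$x+d^N=(1-1/\vartheta)x+O(\rho^{1+\gamma}),\qquad\text{so}\qquad\|x+d^N\|\le\Big(1-\frac1{2K}\Big)\rho. \tag{8}$$

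*Other points.* Since $\|g\|\,\|d^C\|=\|F\|^2-\|F+Jd^C\|^2$, we have $\frac34L(x)\le\|d^C\|\le L(x)$. By (7), for $0\le\theta\le1$,

$$\|x-\theta L(x)\hat g\|^2\le\rho^2-\theta L(x)^2+O(\rho^{2+\gamma}). \tag{9}$$

Hence no move increases the norm by more than a factor $1+O(\rho^\gamma)$.

*Cycles ending in line 4.* The vectors $\hat g(x)$ and $\hat g(y)$ form an orthonormal basis of $\mathbb R^2$, and $\hat g(y)^Tx=\hat g(y)^Ty$. By (7),

$$\rho^2=(\hat g(x)^Tx)^2+(\hat g(y)^Ty)^2\le2K^2\max\{L(x),L(y)\}^2+O(\rho^{2+\gamma}).$$

The long step is therefore taken at a point where $L\ge\rho/(2K)$. By (8) and (9), every cycle ending in line 1 or line 4 multiplies $\|x\|^2$ by at most $1-1/(8K^2)$.

*Cycles ending in line 2.* The function $\varphi(\theta):=\|F(x+\theta d^C)\|^2$ decreases on $[0,1]$, and $\varphi'(0)\le-\frac32\varphi(0)$. It differs from its Taylor polynomial of degree $2K$ by $O(\rho^{2K+1})$, which is $o(\varphi(0))$ by (H2). Markov's inequality states that $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $D$. Applied to the Taylor polynomial minus $\varphi(0)$, it gives

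$$\tfrac32\varphi(0)\le8K^2\big[\varphi(0)-\varphi(1)+o(\varphi(0))\big].$$

Such a cycle thus multiplies $\|F\|^2$ by at most $1-1/(8K^2)$.

Now let a cycle start at a point of norm at most $\rho$, and consider the next $\lceil C'\ln(1/\rho)\rceil$ cycles, with $C'$ large and fixed. All their iterates have norm at most $(1+o(1))\rho$, because $\rho^\gamma\ln(1/\rho)\to0$. If all these cycles end in line 2, the final residual is at most $c_0(\rho/2)^K$, so the final norm is at most $\rho/2$. In every case, some cycle ends at norm at most $(1-1/(20K^2))\rho$.

Repeating this argument $j$ times takes $O(j^2)$ moves. All later iterates have norm at most $2(1-1/(20K^2))^j\|x_0\|$. □

In any dimension, a power law is available from NATR. As in [2], its trial steps are assumed to satisfy $\|d_k\|\le\Delta_k$ and, for some fixed $\beta\in(0,1)$,

$$m_k(0)-m_k(d_k)\ge\beta\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|J_k\|^2\}. \tag{10}$$

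**Theorem 4.** *Suppose that (H1), (H2) and (10) hold and that $x_0$ is close enough to $0$. Then NATR satisfies $\min_{j\le k}\|x_j\|=O(k^{-1/(4K-2)})$.*

*Proof.* By (3), $f_{l(k)}$ is nonincreasing. Hence $\|F_k\|\le\|F_0\|$, and all trial steps have length at most $\|F_0\|$. By (H2) and induction, all iterates and trial points stay in a small ball about $0$.

In this ball $|f(x_k+d)-m_k(d)|=O(\|d\|^2)$. By (10), every radius below a fixed multiple of $\|g_k\|$ is accepted. The first radius tried is at least $\|F_k\|\ge\|g_k\|/\|J_k\|$. Thus $f_{k+1}\le f_{l(k)}-c'\|g_k\|^2$ for some $c'>0$, and

$$f_{l(k+N+1)}\le f_{l(k)}-c'\min_{k\le j\le k+N}\|g_j\|^2.$$

Summation gives $\min_{j\le k}\|g_j\|^2=O(1/k)$. Finally, (7) and (H2) give $\|g\|\ge\frac12c_0^2\|x\|^{2K-1}$. □

## 4 Worst-case test problems

The hard system in three unknowns has a valley shaped like a hairpin. Its two branches lie in a very thin shell around a sphere through the zero. Appreciable progress towards the zero is possible only from one place on the inner branch. Any long step leaves the shell on the outside, where the outer branch captures the iterate. To return, the iterate must cross or go round a barrier, and either takes many short steps.

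### 4.1 The systems

For $n=3$ define the following variant of the Rosenbrock system:

$$G(v,t):=\big(P(v)-tW(v),\ Q(v)\big),\qquad P:=4(v^2-1),\quad W:=v^2+3,\quad Q:=v^3+v-2.$$

For $n=2$ let $G:=Q$; in that case everything involving $s$ or $t$ below is omitted. Put $R:=Q/Q'$, $\nu:=1+|v|$ and $\bar v:=-1/10$, and write $y^+:=\max\{y,0\}$.

**Lemma 5.** *We have $R(v)=v/3+O(1)$ on $\mathbb R$. For $n=3$ the following also hold.*

*(a) The Newton step of $G$ at $(v,t)$ is $(-R(v),\,t^N-t)$, where $|t^N|\le24$ whenever $|t|\le26$.*

*(b) There are $\chi\in(0,\frac12)$ and $c_2>0$ such that*

$$2G^TG_v+(\bar v-v)^+\|G_v\|^2\ge c_2\nu^5\qquad\text{for }v\le\bar v+\chi,\ |t|\le2\chi. \tag{11}$$

*Proof.* We have $R=v/3+(2v/3-2)/(3v^2+1)$. This gives the first claim and also $|2vR|\le\frac23v^2+2=\frac23W$. Solving the Newton equations gives

$$t^N=\frac PW+(t-4)\frac{2vR}W.$$

Since $|P/W|\le4$, we get $|t^N|\le4+\frac23\cdot30=24$.

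For $t=0$ and $v=-y\le\bar v$, the left side of (11) equals

$$H(y)=3y^5-0.9y^4-2y^3-19y^2+63y-4.1 .$$

On $[0.1,1]$ we have $H\ge41.1y-4.1>0$. On $[1,3]$ we have $H\ge6y-4.1>0$. For $y\ge3$ we have $H\ge y^5$. Hence $H$ is at least a positive multiple of $\nu^5$. A small $t$ changes the left side of (11) by $O(|t|\nu^3)$, and continuity extends the bound slightly beyond $\bar v$. □

Since $Q(1)=P(1)=0$, $Q'\ge1$ and $W\ge3$, we can fix $\eta>0$ such that

$$\|G\|^2<\eta\quad\Longrightarrow\quad|v-1|\le\tfrac12\ \text{ and }\ |t|\le\chi. \tag{12}$$

Fix an integer $b\ge1$, and put $a:=4b+2$, $M:=1000a$ and $K:=2M+2$. Writing $x=(x^1,\dots,x^n)$, introduce near $0$ the analytic coordinates

$$u:=2x^1-\|x\|^2,\qquad s:=\frac{x^2}{1-x^1},\qquad z:=\frac{x^n}{1-x^1}.$$

The level sets of $u$ are spheres centred at $(1,0,\dots,0)$, and $s,z$ are constant on rays from this centre. Hence $\nabla u$ is orthogonal to $\nabla s$ and $\nabla z$. For $z>0$ put

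$$\tau:=z^b,\quad\ell:=z^{b+1},\quad\varepsilon:=z^a=\ell^2\tau^2,\quad v:=u/\varepsilon,\quad t:=s/\ell,\quad\zeta:=\ln z,$$

and define

$$F^0:=\big(\varepsilon^3G,\ \ z^M(\eta+\|G\|^2)\big). \tag{13}$$

This map is polynomial in $(u,s,z)$, and so analytic near $0$. Indeed,

$$\varepsilon^3(P-tW)=4\varepsilon(u^2-\varepsilon^2)-\frac\varepsilon\ell s(u^2+3\varepsilon^2),\qquad\varepsilon^3Q=u^3+\varepsilon^2u-2\varepsilon^3, \tag{14}$$

and the last component is $\eta z^M+z^{M-6a}\|\varepsilon^3G\|^2$.

Let $T$ be the Taylor polynomial of $F^0$ at $x=0$ of degree $K-1$. The graph of $x\mapsto-T(x)/\|x\|^K$, $x\ne0$, is semialgebraic of dimension $n$. The frontier of a nonempty semialgebraic set has smaller dimension than the set [3, Proposition 2.8.13]. Hence there is $y_*\in\mathbb R^n$ such that $(0,y_*)$ is not in the closure of this graph. Our test problem is

$$F(x):=T(x)+\|x\|^Ky_*. \tag{15}$$

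It is a polynomial map of degree at most $K$, and it satisfies (H2) by the choice of $y_*$. With $J^0$ the Jacobian of $F^0$,

$$\|F-F^0\|+\|J-J^0\|=O(\|x\|^{2M}). \tag{16}$$

### 4.2 Admissible steps on these systems

For small $r>0$ let

$$\Omega:=\{x:\ \|x\|\le r,\ z>0,\ |u|\le z^2,\ |t|\le26\}.$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $z\to0$ and are uniform on $\Omega$. Constants may depend on $b$ and $F$, but not on $r$, which is decreased when necessary. On $\Omega$ we have $\|x\|=(1+o(1))z$ and $\varepsilon\nu\le2z^2$.

For a function $\phi$ and a vector $d$ write $\delta\phi:=\nabla\phi(x)^Td$. Let $\omega:=\nabla u/\|\nabla u\|$ and $\Pi:=I-\omega\omega^T$. By orthogonality,

$$|\omega^Td|=(\tfrac12+o(1))|\delta u|,\qquad\|\Pi d\|=(1+o(1))\|(\delta s,\delta z)\|. \tag{17}$$

Also $\delta u=\varepsilon(\delta v+av\,\delta\zeta)$, $\delta s=\ell(\delta t+(b+1)t\,\delta\zeta)$ and $\delta z=z\,\delta\zeta$. Finally put

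$$\zeta_*:=\frac{\|G\|^2-\eta}{M\eta+(M-6a)\|G\|^2},\qquad\text{so that}\qquad|\zeta_*|\le\frac1{M-6a}.$$

**Lemma 6.** *There is $C_*\ge1$ such that, for small $r$, $J$ is nonsingular on $\Omega$ and every vertex $d$ at $x\in\Omega$ satisfies*

$$\delta\zeta=\theta_3\zeta_*+O(\tau),\qquad|\delta\zeta|\le\frac3M,\qquad\|d\|\le\frac{3z}M,\qquad\Big|\delta u+\frac u3\Big|\le C_*\varepsilon. \tag{18}$$

*If $n=3$, then also*

$$\delta t=(\theta_2+3a\theta_3\zeta_*)(t^N-t)+O(\tau), \tag{19}$$

*and $t\,\delta t<0$ whenever $d=d^C$ and $|t|\ge5$.*

*Proof. Step 1: singular values.* The last component of $F^0$ and its gradient are $O(\varepsilon^6)$. Differentiating (14) in the coordinates $(u,s,z)$ gives

$$\partial_u(\varepsilon^3G)=\varepsilon^2G_v,\quad\partial_s(\varepsilon^3G)=\Big(-\frac{\varepsilon^3W}\ell,0\Big),\quad\partial_z(\varepsilon^3G)=O\Big(\frac{\varepsilon^3\nu^2}z\Big),\quad\partial_z(\varepsilon^3Q)=O\Big(\frac{\varepsilon^3\nu}z\Big). \tag{20}$$

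Since $Q'\ge\nu^2/2$, it follows with (16) that, for some $c'>0$,

$$\|F\|=O(\varepsilon^3\nu^3),\qquad\sigma_1\ge c'\varepsilon^2\nu^2,\qquad\|J\Pi\|=O(\varepsilon^3\nu^2/\ell). \tag{21}$$

On the subspace $\delta z=0$, the derivative of $\varepsilon^3G$ is triangular by (20), and its inverse is $O(\varepsilon^{-3})$. Hence $1/\sigma_{n-1}=O(\varepsilon^{-3})$.

*Step 2: the Newton step.* Define vectors $p$ and $q$ by

$$p:\ \ \delta\zeta=0,\ \ (\delta v,\delta t)=(-R,\ t^N-t);\qquad\qquad q:\ \ \delta\zeta=1,\ \ (\delta v,\delta t)=3a(-R,\ t^N-t).$$

From (13),

$$F^0+J^0p=\big(0,\ z^M(\eta-\|G\|^2)\big),\qquad J^0q=\big(0,\ z^M(M\eta+(M-6a)\|G\|^2)\big).$$

Any $d$ can be written as $d'+(\delta\zeta)q$, where $d'$ has $\delta z=0$. The first $n-1$ rows of $J^0$ give $\|d'\|=O(\varepsilon^{-3})\|J^0d\|$. The last row then gives $|\delta\zeta|=O(z^{-M})\|J^0d\|$. Thus $\|(J^0)^{-1}\|=O(z^{-M})$. By (16), $J$ is nonsingular and

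$$d^N=p+\zeta_*q+O(\varepsilon).$$

For $p$ we have $\delta u=O(\varepsilon\nu)$, $\delta s=O(\ell)$ and $\delta z=0$. For $q$ we have $\delta u=a\varepsilon(v-3R)=O(\varepsilon)$, $\delta s=O(\ell)$ and $\delta z=z$. By (17),

$$\|q\|=(1+o(1))z,\qquad p^Tq=O(z\ell),\qquad\|d^N\|=O(z).$$

*Step 3: the singular components.* We have $\|Jq\|=O(\varepsilon^6)\|q\|$. Therefore $\sigma_n=O(\varepsilon^6)$, $\sigma_n/\sigma_{n-1}=O(\varepsilon^3)$ and $q/\|q\|=\pm w_n+O(\varepsilon^3)$. It follows that

$$e_3=(\zeta_*+O(\tau))q+O(\varepsilon),\qquad e_1+e_2=p+O(\tau)q+O(\varepsilon). \tag{22}$$

By (21), $\|\Pi w_1\|\le\|J\Pi\|/\sigma_1=O(\varepsilon/\ell)$. For every vertex $d$, (4) and (21) give

$$\|d^{(1)}\|\le2\|F\|/\sigma_1=O(z^2),\qquad\|\Pi d^{(1)}\|=O(\varepsilon/\ell)=O(\ell\tau^2).$$

So $d^{(1)}$, and in particular $e_1$, has $\delta t=O(\tau)$ and $\delta\zeta=O(\tau)$.

Let $n=3$. By (22), $e_2$ has $\delta t=t^N-t+O(\tau)$ and $\delta\zeta=O(\tau)$, so $\|\Pi e_2\|=O(\ell)$. Since $e_2\perp w_1$ and $w_1=\pm\omega+o(1)$, we get $\|e_2\|=O(\ell)$. The min-max principle gives $\sigma_2\le\|J\Pi\|$, and hence $\|Je_2\|=O(\varepsilon^3\nu^2)$. For $n=2$ we have $e_2=0$.

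*Step 4: the vertices.* By (5), $d=d^{(1)}+\theta_2e_2+\theta_3e_3+O(\varepsilon)$. With Step 3, this gives (19) and the first three claims of (18). By (4), $\|F+Jd\|=O(\varepsilon^3\nu^2)$. The component corresponding to $\varepsilon^3Q$, together with (20), gives

$$\varepsilon^3Q+\varepsilon^2Q'\,\delta u=O(\varepsilon^3\nu^2).$$

Hence $\delta u=-\varepsilon R+O(\varepsilon)=-u/3+O(\varepsilon)$.

*Step 5: the sign for the Cauchy step.* Regard $\tilde f:=\frac12\|\varepsilon^3G\|^2$ as a function of $(u,t,z)$. Then $g=\nabla\tilde f+O(\varepsilon^{12})$. From (14), with $s=t\ell$,

$$\tilde f_t=\varepsilon^6W^2(t-P/W),\qquad\tilde f_z=O(\varepsilon^6\nu^4/z).$$

Now $\nabla t\perp\nabla u$ and $\|\nabla t\|=(1+o(1))/\ell$. Consequently

$$\nabla t^Tg=\varepsilon^6\ell^{-2}W^2\,\big(t-P/W+o(1)\big).$$

This has the sign of $t$ when $|t|\ge5$, and $d^C$ is a negative multiple of $g$. □

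Put $V:=6C_*$ and $U:=\{x\in\Omega:\ v\le V\}$. The points with $u=s=0$ and small $z>0$ are interior to $U$. Thus $0$ lies in the closure of the interior of $U$. A subscript $+$ denotes a value at $x+d$.

**Lemma 7.** *Let $r$ be small, let $x\in U$, and let $d$ be admissible at $x$ with $\|x+d\|\le r$. Then $x+d\in U$. Moreover,*

$$u+\delta u\le V\varepsilon,\qquad|z_+/z-1|\le4/M, \tag{23}$$

$$\ln z_+\ge\ln z-O(\tau)\quad\text{if}\quad\|G\|^2\ge\eta. \tag{24}$$

*Proof.* Direct computation gives the exact formulas

$$u_+=u+\delta u-\|d\|^2,\qquad(s_+,z_+)=(s,z)+\kappa\,(\delta s,\delta z), \tag{25}$$

where $\kappa:=(1-x^1)/(1-x^1-d^1)=1+O(z)$.

Let $\alpha\in[0,1]$ be the total weight of the vertices in a representation of $d$ from Lemma 1. By (18),

$$|\delta u+\alpha u/3|\le\alpha C_*\varepsilon,\qquad\|d\|\le3\alpha z/M,\qquad|z_+/z-1|\le4\alpha/M. \tag{26}$$

If $\|G\|^2\ge\eta$, then $\zeta_*\ge0$, and (18) gives (24).

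*The bounds on $u$.* By (26), $\varepsilon_+\ge(1-\alpha/250)\varepsilon$. Hence

$$u_+\le u+\delta u\le(1-\alpha/3)V\varepsilon+\alpha C_*\varepsilon=(1-\alpha/6)V\varepsilon\le V\varepsilon_+\le z_+^2,$$

which also completes (23). In the other direction,

$$u_+\ge-(1-\alpha/3)z^2-\alpha C_*\varepsilon-9\alpha z^2/M^2\ge-(1-\alpha/4)z^2\ge-z_+^2.$$

*The bound on $t$.* Fix a sign. The function $\pm s-26z^{b+1}$ is concave for $z>0$. By (25),

$$\frac{\pm s_+-26z_+^{b+1}}\ell\le(\pm t-26)\big(1+\kappa(b+1)\delta\zeta\big)\pm\kappa\,\delta t. \tag{27}$$

With $\kappa$ held fixed, the right side is affine in $d$ and nonpositive at $d=0$. It suffices to show that it is nonpositive at each vertex. This is clear if $\pm\delta t\le0$.

Otherwise, by Lemmas 1 and 6, either $\theta_2=1$ or $\pm t<5$. In both cases $\pm(t+\theta_2(t^N-t))\le24$. Using (19) and $|t^N-t|\le50$, the right side of (27) is at most

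$$24-26+\frac{450a}M+\frac{208(b+1)}M+o(1)<0.$$

Hence $|t_+|\le26$. □

### 4.3 The lower bounds

**Theorem 8.** *Let $b\ge1$ and $n=3$. The polynomial system (15) satisfies (H1) and (H2) with $K=8000b+4002$. There are $r,c_3>0$ such that every admissible sequence with $x_0\in U$ and $\|x_k\|\le r$ for all $k$ satisfies*

$$\|x_k\|\ge c_3\big(\|x_0\|^{-b}+k\big)^{-1/b}\qquad\text{for all }k\ge0.$$

*Proof.* By Lemma 7, all iterates lie in $U$. Define

$$\Psi:=\min\Big\{1,\ \frac{(v-\bar v)^+}\chi,\ \frac{(2\chi-|t|)^+}\chi\Big\},\qquad\Phi:=\ln z-\Psi.$$

Then $0\le\Psi\le1$, and by (12), $\Psi=1$ whenever $\|G\|^2<\eta$. We claim that every step satisfies

$$\Phi_+\ge\Phi-O(\tau). \tag{28}$$

*Case 1: $v_+\le\bar v$.* Then $\Psi_+=0$. If $\|G\|^2\ge\eta$, (28) follows from (24). Otherwise $\Psi=1$, and $\ln z_+\ge\ln z-1$ by (23). Hence $\Phi_+\ge\Phi$.

*Case 2: $v_+>\bar v$.* Then $u_+>-\varepsilon$. By (23) and (25),

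$$\|d\|^2=u+\delta u-u_+\le(V+1)\varepsilon,\qquad\text{so}\qquad\|d\|=O(\ell\tau).$$

Hence $\ln z_+=\ln z+O(\tau)$ and $t_+=t+O(\tau)$. Put $h:=\delta u/\varepsilon$. Since $-1<u_+/\varepsilon\le v+h\le V$, we also have

$$v_+\le v+h+O(\tau). \tag{29}$$

It remains to show that $\Psi_+\le\Psi+O(\tau)$. If $|t|\ge2\chi$ or $v\ge\bar v+\chi$, then $\Psi=\min\{1,(2\chi-|t|)^+/\chi\}$, and the estimate for $t_+$ suffices.

Suppose therefore that $|t|<2\chi$ and $v<\bar v+\chi$. By (4) and convexity, $\|F+Jd\|\le\|F\|$. By (16) and (20), the first two components of $F+Jd$ are $\varepsilon^3(G+hG_v+O(\tau\nu^2))$. Also $\|F\|=\varepsilon^3(\|G\|+O(\tau))$. Hence

$$\|G+hG_v\|\le\|G\|+O(\tau\nu^2).$$

Squaring and using $\|G\|=O(\nu^3)$ gives

$$h\,\big(2G^TG_v+h\|G_v\|^2\big)\le O(\tau\nu^5).$$

If $h>(\bar v-v)^+$, then (11) bounds the left side below by $c_2h\nu^5$, so $h=O(\tau)$. In every case,

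$$v+h\le\max\{v,\bar v\}+O(\tau).$$

With (29) and the estimate for $t_+$, this gives $\Psi_+\le\Psi+O(\tau)$. The claim (28) is proved.

Finally let $Y:=\exp(-b\Phi)$, so that $1/\tau\le Y\le\exp(b)/\tau$. By (28),

$$Y_+\le Y(1+O(\tau))\le Y+O(1).$$

Hence $z_k^{-b}\le\exp(b)\,z_0^{-b}+O(k)$. Since $\|x\|=(1+o(1))z$ on $U$, the theorem follows. □

Here $1/b\le12002/K$. Thus no radius rule improves the exponent of Theorem 4 by more than an absolute factor.

**Theorem 9.** *Let $b=1$ and $n=2$. The polynomial system (15) satisfies (H1) and (H2). There are $r,c_4,C>0$ such that every admissible sequence with $x_0\in U$ and $\|x_k\|\le r$ for all $k$ satisfies*

$$\|x_k\|\ge c_4\|x_0\|\exp(-C\sqrt k)\qquad\text{for all }k\ge0.$$

*Proof.* Here $\tau=z$ and $\varepsilon=z^6$, and all iterates lie in $U$. By (25), (26) and $u\le V\varepsilon$,

$$|u_+|\ge\tfrac23|u|+\|d\|^2-O(\varepsilon).$$

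Since $\varepsilon_+\le2\varepsilon$, there is $c'>0$ with

$$\nu_+\ge c'\big(\nu+\|d\|^2/\varepsilon\big). \tag{30}$$

Put $\Lambda:=\ln(1/z)$ and $\Phi:=\Lambda^2-\ln\nu$.

Suppose that $\|G\|^2\ge\eta$ or $\|d\|\le z^2$. Then $\Lambda_+\le\Lambda+O(z)$ by (24) or (25). Hence $\Lambda_+^2\le\Lambda^2+O(1)$, and (30) gives $\Phi_+\le\Phi+O(1)$.

Otherwise $\nu\le3$ by (12), and $\ln\nu_+\ge2\Lambda-O(1)$ by (30). By (23), $\Lambda_+^2\le\Lambda^2+\Lambda+1$. Again $\Phi_+\le\Phi+O(1)$.

On $U$ we have $0\le\ln\nu\le4\Lambda+1$. Therefore $\Lambda_k^2-4\Lambda_k-1\le\Lambda_0^2+O(k)$, which gives $\Lambda_k\le\Lambda_0+O(1+\sqrt k)$. □

**Remark 2.**

(i) The condition $\|x_k\|\le r$ is automatic for every method that keeps $\|F_k\|\le\|F_0\|$, provided that $x_0\in U$ is close enough to $0$. Indeed, by (26) a step from $U$ ends in the ball of radius $2r$, where (H2) holds if $r$ is small. This covers the test (3) with any memory, including unbounded memory.

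(ii) Apart from (H1) and (H2), the proofs use only (16). The lower bounds therefore survive every $C^1$ perturbation of the system that preserves (16).

(iii) For $n>3$, append the equations $x^i=0$, $i>3$. Theorem 8 then holds for starting points in $U\times\{0\}$. For exact solutions of (2) it holds for all starting points in the ball whose first three coordinates lie in $U$, because $d(\lambda)$ splits into the two blocks.

## 5 Concluding remarks

Whether a general radius rule can give fast local convergence at isolated analytic zeros depends on the dimension. In the plane, one nonmonotone rule converges faster than every power of $k$, and its order is optimal among admissible sequences that stay near the zero. From three unknowns on, no such sequence can guarantee more than a power law. The residual-based radius of [2] already attains the best exponent up to an absolute factor.

The hard systems have high degree, which we have not tried to reduce, and the set $U$ is a thin cusp. The results therefore describe what can be guaranteed, and say nothing about typical behaviour. The exact factor in the exponent remains open.

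A method that stays near the zero and converges fast on all these systems must use steps that are not admissible. Extrapolation, higher-order models, variable norms and deflation are possible ways to obtain such steps.
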